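# Frequency multiplexing and the capacity for correct classification in oscillatory Hebbian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scarpetta, Li and Hertz proposed that patterns imprinted by spike-timing-dependent plasticity at different frequencies do not interfere. We determine, up to logarithms, how much this gains when the number of patterns is a small multiple of the network size $N$. We study free recall in their excitatory-inhibitory network, with linear local loops, matched learning kernels and saturating neurons. The patterns have independent sub-Gaussian entries with uniform phases. We treat a class of light-tailed amplitude laws at every gain above threshold, and all laws of negative excess kurtosis, including pure phase patterns, near threshold.

We require that every cue in a fixed ball of the pattern space, in which one pattern leads the others by a margin $\delta$, be recalled as that pattern. For small $\delta$ and $N\to\infty$, this holds with high probability if no frequency window of width $\delta^2$ contains more than $\delta^6N/\log^4(1/\delta)$ patterns. It fails if some such window contains $\delta^6N\log^{13}(1/\delta)$ patterns. Up to logarithms, the capacity is therefore $\delta^6N$ at a single frequency and $\delta^4N$ for evenly spread frequencies. No assignment of frequencies in a bounded band does better.

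## 1 Introduction

An associative memory should identify a cue with the stored pattern closest to it. An oscillatory network has a resource for this task that a static one lacks, since each pattern can be given its own frequency. Scarpetta, Li and Hertz [1] showed how spike-timing-dependent plasticity imprints oscillatory patterns in an excitatory-inhibitory (E-I) network. They argued that patterns stored at well separated frequencies have no crosstalk. Their theory assumes that the number $P$ of patterns is negligible compared with $N$, so it does not say how many memories the use of frequency buys.

Later work has approached this question in several ways. Order parameter equations for finitely many phase-coded patterns were derived in [2]. Simulations at a single frequency indicate a capacity proportional to $N$ [3]. The closest work is that of Aguilera and De Martino [4]. Using dynamical mean-field theory and simulations of a binary network started at a stored pattern, they found that spreading the frequencies raises the critical load by a factor of about two or three. For static networks, extensive capacity has been proved by methods based on an energy function [5, 6]. These results concern retrieval from near a stored pattern. Correct treatment of all cues is a stronger demand. For static binary patterns at high gain, stable mixtures already prevent it when $P=3$ [7].

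Here we ask three questions. (1) At extensive load, when is every cue with a given margin classified correctly? (2) How far apart must two frequencies be for their patterns to stop sharing capacity? (3) What is the largest gain that a choice of frequencies can give?

One criterion answers all three, and it has a simple interpretation. A lead $\delta$ over a diffuse background is amplified at a rate of order $\delta^2$. The decision therefore takes a time $\delta^{-2}$, and the force behind it is $\delta^3$. During this time the network cannot resolve frequencies closer than $\delta^2$. If $n$ patterns lie in such a window, a suitable cue makes their crosstalk act coherently, with a force $\sqrt{n/N}$. The two forces balance at $n=\delta^6N$.

We prove both sides of this criterion. The main difficulty is that the neuronal nonlinearity mixes frequencies, so that every window receives crosstalk from every other. We show that, after averaging over the decision time, all this crosstalk is no larger than that of one window, up to logarithms and uniformly over the state. No non-resonance condition on the frequencies is needed.

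Section 2 presents the model. Section 3 describes learning and recall and states the theorems. Section 4 analyzes the competition between patterns. Section 5 bounds the crosstalk and proves the theorems. The last section discusses their scope.

## 2 The model

There are $N$ E-I pairs, with potentials $\mathbf u,\mathbf v\in\mathbb R^N$ measured from rest. In units of the membrane time constant,

$$\dot{\mathbf u}=-\mathbf u-\beta\mathbf v+\mathsf J g(\mathbf u),\qquad \dot{\mathbf v}=-\mathbf v+\gamma\mathbf u+\mathsf W g(\mathbf u).\tag{1}$$

This is the network of [1] with the local loop $(\beta,\gamma)$ linearized. The long-range connections $\mathsf J$ and $\mathsf W$ keep the full nonlinearity. An isolated pair has frequency $\Omega=\sqrt{\beta\gamma}$.

### 2.1 Nonlinearity

We use saturating neurons, called class I in [1]. The function $g$ is odd and bounded, has five bounded continuous derivatives, and satisfies

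$$g'(0)=1,\qquad g'''(0)<0,\qquad g''(x)<0\quad(x>0).$$

An example is $\tanh$. It follows that $g'>0$, and that $g''(x)\le -cx$ on each bounded interval of $[0,\infty)$.

### 2.2 Patterns

Pattern $\mu$ is an oscillation $\mathrm{Re}(\xi_i^\mu e^{-\mathrm i\omega_\mu t})$. The $\xi_i^\mu$ are independent copies of a complex sub-Gaussian variable $\xi$ whose law is invariant under rotations. We normalize $\mathbb E|\xi|^2=2$, so that $X=\mathrm{Re}\,\xi$ has variance one.

The frequencies are arbitrary nonrandom numbers in a fixed band $[0,B]$. They and $P\ge2$ may depend on $N$. Their crowding is measured by

$$n(h)=\text{the largest number of the }\omega_\mu\text{ in an interval of length }h.$$

## 3 Learning, recall, and model behavior

### 3.1 Learning mode

In our normalization, the learning rule of [1] gives

$$J_{ij}=\frac1N\sum_\mu\mathrm{Re}\big[\tilde A_J(\omega_\mu)\,\xi_i^\mu\bar\xi_j^\mu\big],\qquad W_{ij}=\frac\gamma N\sum_\mu\mathrm{Re}\Big[\frac{\tilde A_W(\omega_\mu)}{1-\mathrm i\omega_\mu}\,\xi_i^\mu\bar\xi_j^\mu\Big].$$

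Here $\tilde A_{J,W}$ are the effective learning kernels in the frequency domain. We choose them so that all patterns have the same gain $\lambda>1$ and, in the absence of crosstalk, are replayed at their own frequencies:

$$\tilde A_J(\omega_\mu)=\lambda b_\mu,\qquad b_\mu=1+\mathrm i(\Omega-\omega_\mu),\qquad \Omega\tilde A_W(\omega_\mu)=(\omega_\mu+\mathrm i)\tilde A_J(\omega_\mu).\tag{2}$$

The last relation plays the role of the matching condition of [1]. It turns (1) into a single equation for $\mathbf z=\mathbf u-\mathrm i\sqrt{\beta/\gamma}\,\mathbf v$:

$$\dot z_i=-(1+\mathrm i\Omega)z_i+\frac\lambda N\sum_{\mu,j}b_\mu\xi_i^\mu\bar\xi_j^\mu\, g(\mathrm{Re}\,z_j).$$

### 3.2 Recall mode

The span of the patterns is invariant, and the distance to it decays as $e^{-t}$. Writing $\mathbf z=\sum_\mu m_\mu\boldsymbol\xi^\mu$, we obtain the exact equations

$$\dot m_\mu=-\mathrm i\omega_\mu m_\mu+b_\mu\big(\lambda\Phi^N_\mu(m)-m_\mu\big),\qquad \Phi^N_\mu(m)=\frac1N\sum_i\bar\xi_i^\mu\, g\Big(\mathrm{Re}\sum_\nu\xi_i^\nu m_\nu\Big).\tag{3}$$

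With $\Omega=0$ and $\mathbf u=\mathrm{Re}\,\mathbf z$, they also describe the network without inhibitory units ($\beta=0$). We write

$$r_\mu=|m_\mu|,\qquad \rho=|m|=\Big(\sum_\mu r_\mu^2\Big)^{1/2},\qquad r_\infty=\max_\mu r_\mu .$$

A *cue* is an initial state $m\in\mathbb C^P$ with $|m|\le R$. For instance, a brief volley $\mathbf a\in\mathbb R^N$ sent through the long-range connections of the resting network produces $m_\mu=\lambda b_\mu N^{-1}\sum_i\bar\xi_i^\mu a_i$. Cues may depend on the patterns in any way.

A cue *favors $\mu$ with margin $\delta$* if $r_\mu\ge r_\nu+\delta$ for all $\nu\ne\mu$. It is *recalled as $\mu$* if its trajectory satisfies

$$\liminf_{t\to\infty}\Big(r_\mu-\max_{\nu\ne\mu}r_\nu\Big)>0.$$

The network *classifies at margin $\delta$* if, for every $\mu$, every cue that favors $\mu$ with margin $\delta$ is recalled as $\mu$.

We assume one of the following two settings throughout.

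**(A) Light-tailed amplitudes, any gain.** $X$ is not Gaussian and has a density $e^{-\mathcal V(x^2)}$, with $\mathcal V$ convex and nondecreasing, possibly taking the value $+\infty$. An example is $\xi$ uniform on a disc. Both $\lambda>1$ and $R\ge2\lambda\|g\|_\infty$ are arbitrary.

**(B) Negative excess kurtosis, near threshold.** $\mathbb EX^4<3$. An example is a pure phase pattern, $|\xi|=\sqrt2$, for which $\mathbb EX^4=3/2$. Here $R$ is a sufficiently small constant and $1<\lambda<\lambda_0$, where $\lambda_0>1$ depends on $g$ and $R$.

Positive constants $c,C,c_0,\delta_0$ depend only on $g$, the law of $\xi$, $\lambda$, $R$, $B$ and $\Omega$. "With high probability" means with probability tending to one as $N\to\infty$ with $\delta$ fixed.

**Theorem 1.** *Assume (2), and (A) or (B). Let $\delta<\delta_0$ and suppose that*

$$n(\delta^2)\le\frac{\delta^6N}{\log^4(1/\delta)}.$$

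*Then with high probability the network classifies at margin $\delta$. Moreover, for each $\mu$ with $\omega_\mu\ge1/B$, all cues favoring $\mu$ with margin $\delta$ converge to the same exponentially stable periodic orbit of (3). This orbit lies within $\delta^2$ of the circle $\{|m_\mu|=r_*,\ m_\nu=0\text{ for }\nu\ne\mu\}$, where $r_*>0$ solves $r_*=\lambda\mathbb E[Xg(r_*X)]$.*

**Theorem 2.** *Assume (2), and (A) or (B). Let $\delta<\delta_0$ and $P\le c_0N$, and suppose that*

$$n(\delta^2)\ge\delta^6N\log^{13}(1/\delta).$$

*Then with high probability the network does not classify at margin $\delta$.*

#### 3.2.1 Examples of frequency assignments

In these examples $P\le c_0N$, and thresholds are stated up to powers of $\log(1/\delta)$.

*One frequency.* Here $n(\delta^2)=P$, so the threshold is $P\approx\delta^6N$. This includes the static network with symmetric Hebbian couplings, obtained for $\Omega=\omega_\mu=0$.

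*Several frequencies.* Divide the patterns equally among $K$ frequencies spaced evenly across the band. Then $n(\delta^2)$ is of order $P\max(1/K,\delta^2)$, and the threshold is

$$P\approx\min(K,\delta^{-2})\,\delta^6N.\tag{4}$$

The capacities of different frequencies thus add, although they use the same synapses, until their spacing reaches $\delta^2$.

*Arbitrary frequencies.* By the pigeonhole principle, $n(\delta^2)\ge c\delta^2P$. No assignment can therefore exceed the threshold $\delta^4N$ reached by even spreading.

## 4 Nonlinear analysis

We split the drive into its mean and the crosstalk:

$$\Phi^N(m)=\Phi(m)+e(m),\qquad\Phi(m)=\mathbb E\,\Phi^N(m).$$

Let $X_\mu$ be independent copies of $X$, and put $S=\sum_\mu r_\mu X_\mu$. The law of $\xi$ is invariant under rotation and conjugation, so

$$\Phi_\mu(m)=F_\mu m_\mu,\qquad F_\mu=\frac{\mathbb E[X_\mu g(S)]}{r_\mu}=\int_0^1\mathbb E\big[X_\mu^2\,g'(S-\tau r_\mu X_\mu)\big]\,d\tau .\tag{5}$$

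The effective slopes $F_\mu$ are real and depend only on the amplitudes. The last expression defines them also at $r_\mu=0$.

Put $F_0=\mathbb Eg'(S)$ and $\Gamma(\rho)=\mathbb Eg'(\rho Z)$, with $Z$ standard normal. For $\rho\le R$,

$$|F_\mu-F_0|\le Cr_\mu^2,\qquad |F_0-\Gamma(\rho)|\le C\sum_\mu r_\mu^4\le Cr_\infty^2.\tag{6}$$

The first bound follows by expanding both terms about $S-r_\mu X_\mu$. The second follows by replacing the $X_\mu$ with Gaussians one at a time, since the first three moments agree.

The next lemma says that a stronger pattern has a larger slope. Its qualitative form in setting (A), and the rotation argument behind it, come from the theory of blind deconvolution [8, 9]. We include a proof because we need a constant independent of $P$.

**Lemma 1.** *If $\rho\le R$ and $r_j\ge r_k$, then*

$$F_j-F_k\ge c\,(r_j^2-r_k^2).\tag{7}$$

*If $\rho=R$, then $\lambda\sum_\mu r_\mu^2F_\mu\le(1-c)R^2$.*

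*Proof.* We have $\sum r_\mu^2F_\mu=\mathbb E[Sg(S)]$. In (A) this is at most $\|g\|_\infty R$, which gives the second claim. In (B) we use $x^2-xg(x)\ge cx^4/(1+x^2)$. Jensen's inequality gives $\mathbb E[Sg(S)]\le R^2-cR^4/(1+R^2)$, and this determines $\lambda_0$.

For (7), let $Y=S-r_jX_j-r_kX_k$ and $\bar g(x)=\mathbb Eg(x+Y)$. The function $\bar g$ is odd.

*Setting (B).* By (5),

$$F_j=\int_0^1\mathbb E\big[X_1^2\,\bar g'(\tau r_jX_1+r_kX_2)\big]d\tau,$$

and $F_k$ is obtained by exchanging $r_j$ and $r_k$. Write $\bar g'(x)=\bar g'(0)+\frac12\bar g'''(0)x^2+\mathcal R(x)$. Here $|\mathcal R'(x)|\le C|x|^3$ and $\bar g'''(0)=g'''(0)+O(\rho^2)$. The remainder contributes at most $C(r_j-r_k)(r_j+r_k)^3$ to $F_j-F_k$. Hence

$$F_j-F_k=(r_j^2-r_k^2)\Big[\tfrac16\,g'''(0)\,(\mathbb EX^4-3)+O(\rho^2)\Big],\tag{8}$$

which gives (7) for small $R$.

*Setting (A).* By the theorems of Wintner and Khinchin [10], a sum of independent symmetric unimodal variables is a mixture of uniform laws on intervals $[-y,y]$. This applies to $Y$, with $\mathbb Ey^2\le3R^2$. Therefore

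$$\bar g''(x)=\mathbb E\,\frac{g'(x+y)-g'(|x-y|)}{2y}\qquad(x\ge0).$$

This is nonpositive. Since $y\le3R$ with probability at least $2/3$, it is at most $-cx$ on each bounded interval. Consequently $\bar g(x)/x$ is nonincreasing, and its derivative is at most $-cx$ on each bounded interval.

Let $\bar G$ be an antiderivative of $\bar g$. Write $(r_j,r_k)=a(\cos\psi,\sin\psi)$ with $0\le\psi\le\pi/4$, and set $\Psi(\psi)=\mathbb E\bar G(r_jX_j+r_kX_k)$. Then $\Psi'=r_jr_k(F_k-F_j)$. In polar coordinates,

$$\Psi(\psi)=2\int_0^\infty t\,dt\int_0^{\pi/2}H_{at}(\vartheta-\psi)\,p_t(\vartheta)\,d\vartheta,$$

where

$$H_y(\vartheta)=\bar G(y\cos\vartheta)+\bar G(y\sin\vartheta),\qquad p_t(\vartheta)=e^{-\mathcal V(t^2\cos^2\vartheta)-\mathcal V(t^2\sin^2\vartheta)}.$$

Both functions are even, $\pi/2$-periodic and nondecreasing on $[0,\pi/4]$. For $p_t$ this follows from the convexity of $\mathcal V$. For $H_y$ it follows from

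$$H_y'(\vartheta)=y^2\sin\vartheta\cos\vartheta\Big[\frac{\bar g(y\sin\vartheta)}{y\sin\vartheta}-\frac{\bar g(y\cos\vartheta)}{y\cos\vartheta}\Big].$$

The periodic convolution of two such functions is nonincreasing on $[0,\pi/4]$. Indeed, each is a constant minus a mixture of indicators of arcs centered at zero.

If $p_t$ were constant for almost every $t$, the pair $(X_j,X_k)$ would be rotation invariant, and hence Gaussian by Maxwell's theorem. So there is a $t_0$ with

$$\int_0^{t_0}t^5\,dt\int_0^{\pi/2}p_t(\vartheta)\cos4\vartheta\,d\vartheta<0.$$

For $y\le Rt_0$ we have $H_y'\ge cy^4\sin4\vartheta$ on $[0,\pi/4]$. Thus $H_y+c'y^4\cos4\vartheta$ is still nondecreasing there, for some $c'>0$. Making this replacement for $t\le t_0$ shows that $\Psi(\psi)-ca^4\cos4\psi$ is nonincreasing. Since $a^4\sin4\psi=4r_jr_k(r_j^2-r_k^2)$, this proves (7) for $r_k>0$. The case $r_k=0$ follows by continuity. ∎

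## 5 Effects of crosstalk

We regard $\mathbb C^P$ as a real Euclidean space. Let $x_i=(\bar\xi_i^\mu)_\mu$, so that $x_i\cdot m=\mathrm{Re}\sum_\mu\xi_i^\mu m_\mu$. These vectors are independent, isotropic and uniformly sub-Gaussian. The Jacobian of the drive is

$$D\Phi^N(m)=\frac1N\sum_ig'(x_i\cdot m)\,x_ix_i^{\mathsf T}.$$

Let $U_t=\mathrm{diag}(e^{-\mathrm i\omega_\mu t})$ be the free rotation of the patterns.

### 5.1 Averaging over time

The following estimate is the main step. The instantaneous crosstalk is governed by the total load, which is at most $C\ell/h$. Its average over a time $1/h$ is governed by the load $\ell$ of one window.

**Lemma 2.** *Fix a small $h$, and put $L=\log(1/h)$. Suppose that $n(h)\le\ell N$, where $h^4\le\ell\le h^3$. With high probability, for all $|m|\le2R$ and for both weights $\chi(\tau)=1$ and $\chi(\tau)=1-\tau$,*

$$\|De(m)\|\le\epsilon:=C\sqrt{\ell L/h},\tag{9}$$

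$$\Big\|\int_0^{1/h}\chi(hs)\,U_{-s}\,De(U_sm)\,U_s\,ds\Big\|\le\kappa:=\frac{C\sqrt{\ell L^3}}{h}.\tag{10}$$

*Proof.* We use the Bernstein and Efron–Stein inequalities [11].

*Step 1: discretization.* Divide the band into $K\le C/h$ windows of length $h$. Then $P\le C\ell N/h$. For fixed $\phi\in(0,1]$, with high probability,

$$\Big\|\frac1N\sum_{i\in I}x_ix_i^{\mathsf T}\Big\|\le C\big(\ell/h+\phi\log(\mathrm e/\phi)\big)\quad\text{for all }|I|\le\phi N.\tag{11}$$

This follows from Bernstein's inequality and a union bound over $I$ and over a $1/4$-net of the unit sphere.

Suppose $|m-m'|\le h^5$. By (11) with $\phi=1$, at most $Ch^4N$ sites have $|x_i\cdot(m-m')|>h^3$. We apply (11) to those sites and the Lipschitz bound on $g'$ to the rest. Since $D\Phi$ is Lipschitz, this gives

$$\|De(m)-De(m')\|\le C(h^3+\ell/h+h^4L)\le C\sqrt\ell .$$

The operators in (9) and (10) are symmetric. It therefore suffices to bound their quadratic forms at a vector $w$, with $(m,w)$ ranging over an $h^5$-net.

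We take a product of $h^6$-nets, one for the coordinates $(m^{(k)},w^{(k)})$ of each window $k$, and keep the points with $|m|\le3R$ and $|w|\le2$. Each factor has at most $\exp(C\ell NL)$ points. Bernstein's inequality for $(x\cdot w)^2g'(x\cdot m)$, with a union bound over the product, proves (9).

*Step 2: the influences of the windows are summable.* Fix a net point. For $0\le\tau\le1$ put

$$M(\tau)=x\cdot U_{\tau/h}m,\qquad V(\tau)=x\cdot U_{\tau/h}w,$$

and define

$$f(x)=\int_0^1\varphi(M,V)\,\chi\,d\tau,\qquad\varphi(M,V)=V^2g'(M).$$

For (10) we must show that $|N^{-1}\sum_if(x_i)-\mathbb Ef|\le C\sqrt{\ell L^3}$ at every net point.

Write $M=\sum_kM_k$ and $V=\sum_kV_k$ as sums over windows. The pairs $(M_k,V_k)$ are independent. At each $\tau$ their $L^p$ norms are at most $C_pd_k$, where $d_k^2=|m^{(k)}|^2+|w^{(k)}|^2$. Note that $\sum d_k^2\le C$. Let $f^{(k)}$ be $f$ with window $k$ set to zero, and put $s_k=\|f-f^{(k)}\|_{L^2}$. We claim that

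$$\sum_ks_k\le C.\tag{12}$$

Let $\psi=\nabla\varphi(M,V)$ and $\hat\psi(\eta)=\int_0^1\psi\chi e^{-\mathrm i\eta\tau}d\tau$. In the variable $\eta=\omega/h$, the windows are disjoint unit intervals $I_k$. As in Gallagher's proof of the large sieve [12], we use

$$\sup_{I_k}|\hat\psi|^2\le\int_{I_k}\big(2|\hat\psi|^2+|\hat\psi'|^2\big).$$

By Plancherel's theorem, the numbers $A_k^2=\mathbb E\sup_{I_k}|\hat\psi|^2$ satisfy

$$\sum_kA_k^2\le C\,\mathbb E\int_0^1|\psi|^2d\tau\le C.$$

Now expand $\varphi$ about $(M-M_k,V-V_k)$, and let $\psi^{(k)}$ be its gradient there. The second derivatives of $\varphi$ are bounded by $C(1+V^2)$. By Hölder's inequality, the Taylor remainder contributes at most $Cd_k^2$ to $s_k$, and $\sup_\eta|\hat\psi-\hat\psi^{(k)}|$ has $L^2$ norm at most $Cd_k$. The linear term is

$$\mathrm{Re}\sum_{\nu\text{ in window }k}\xi^\nu\big[m_\nu\hat\psi_1^{(k)}(\omega_\nu/h)+w_\nu\hat\psi_2^{(k)}(\omega_\nu/h)\big].$$

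The brackets are independent of the $\xi^\nu$ in this sum, so its $L^2$ norm is at most $Cd_k(A_k+d_k)$. Summing over $k$ with the Cauchy–Schwarz inequality gives (12).

Order the windows by decreasing $s_k$, so that $s_k\le C/k$. For $j\ge0$ let $\mathcal S_j$ consist of the first $\min(2^j,K)$ windows, and let $\mathcal S_{-1}=\emptyset$. Let $f_j$ be the conditional expectation of $f$ given the coordinates of $x$ in $\mathcal S_j$. The Efron–Stein inequality gives

$$\mathbb E(f-f_j)^2\le\sum_{k\notin\mathcal S_j}s_k^2\le C2^{-j}.\tag{13}$$

*Step 3: counting the approximations.* The function $f_j$ depends on the parameters of a window outside $\mathcal S_j$ only through the law of $(M_k,V_k)$ in $C([0,1],\mathbb R^2)$. These processes and their derivatives have all moments bounded, by constants that depend on $h$ but not on $N$. By the Arzelà–Ascoli theorem, their possible laws form a totally bounded set in the Wasserstein distance of order four. Partition this set, independently of $N$, into finitely many cells of diameter at most $h^3$.

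The *type* of a net point consists of its ordering of the windows and the cell of each window. The number of types is bounded independently of $N$. Choose one representative net point of each type. Define $\tilde f_j$ like $f_j$, but average the windows outside $\mathcal S_j$ with the laws of the representative.

Couple the laws window by window. Since $|\nabla\varphi|\le C(1+V^2)$, Hölder's inequality gives $\|\tilde f_j-f_j\|_{L^2}\le CKh^3\le h$.

Now $f$ is a constant plus the sum of at most $CL$ increments $\Delta_j=\tilde f_j-\tilde f_{j-1}$. They have three properties.

- By (13) and $2^j\le C/h$, we have $\mathbb E\Delta_j^2\le C2^{-j}$.
- Their sub-exponential norms are at most $C$, since $0\le\varphi\le V^2$.
- Each $\Delta_j$ is determined by the type and by the net coordinates in $\mathcal S_j$. For large $N$ it therefore ranges over at most $\exp(C2^j\ell NL)$ functions.

*Step 4: summation.* Splitting the expectation at $|\Delta_j|=CL$ and using the first two properties gives

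$$\mathbb E|\Delta_j|^p\le C2^{-j}\,p!\,(CL)^{p-2}\qquad(p\ge2).$$

By Bernstein's inequality, outside an event of probability $2e^{-y}$, the empirical mean of $\Delta_j$ differs from its expectation by at most $C(\sqrt{2^{-j}y/N}+Ly/N)$.

Take $y=C2^j\ell NL$, with $C$ large enough for a union bound. All these deviations are then at most $C(\sqrt{\ell L}+2^j\ell L^2)$. Their sum over $j$ is at most

$$C\big(\sqrt{\ell L^3}+\ell L^2/h\big)\le C\sqrt{\ell L^3},$$

because $\ell\le h^3$. ∎

### 5.2 The rotating frame

We work on the event of Lemma 2, with $h$ small and $\epsilon\le h$. Since $e(0)=0$, we have $|e(m)|\le\epsilon\rho$. Differential inequalities below are understood to hold almost everywhere.

As $\mathrm{Re}\,b_\mu=1$, equation (3) gives

$$\dot\rho/\rho=\lambda\sum_\mu r_\mu^2F_\mu/\rho^2-1+O(\epsilon).$$

By Lemma 1 this is negative at $\rho=R$. Since $F_\mu\ge1-C\rho^2$, it is at least $c$ when $\rho$ is at most a constant $\rho_-$. Hence

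$$\min(\rho(0),\rho_-)\le\rho(t)\le R,\tag{14}$$

and a nonzero trajectory eventually has $\rho\ge\rho_-$.

The function $\Gamma$ decreases strictly from one to zero. Define $\rho_*$ by $\lambda\Gamma(\rho_*)=1$, and put

$$\Lambda=|\log(\rho/\rho_*)|,\qquad\Upsilon=|\lambda\Gamma(\rho)-1|+r_\infty^2+h.$$

By (6),

$$\dot\Lambda\le-\Upsilon+C(r_\infty^2+h),\qquad|\lambda F_\mu-1|\le C\Upsilon\quad(0\le\mu\le P).\tag{15}$$

The rotating variable $w=U_{-t}m$ obeys

$$\dot w_\mu=b_\mu\big[(\lambda F_\mu-1)w_\mu+\lambda(U_{-t}e(m))_\mu\big],\qquad|\dot w|\le C\rho\Upsilon.\tag{16}$$

Following the method of averaging [13], we introduce the correction

$$\mathcal E(t)=\int_t^{t+1/h}\big(1-h(s-t)\big)\,U_{-s}\,e\big(U_sw(t)\big)\,ds.$$

Its derivative has three parts. The lower limit gives $-U_{-t}e(m)$. The weight gives a term of norm at most $h\kappa\rho$, by (10) with $\chi=1$. The dependence on $w(t)$ gives a term of norm at most $\kappa|\dot w|$, by (10) with $\chi=1-\tau$. Thus

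$$|\mathcal E|\le\kappa\rho,\qquad\big|\dot{\mathcal E}+U_{-t}e(m)\big|\le C\kappa\rho\Upsilon.\tag{17}$$

### 5.3 Correct classification

*Proof of Theorem 1.* Apply Lemma 2 with $h=\delta^2$ and $\ell=\delta^6/\log^4(1/\delta)$. Then

$$\epsilon\le C\delta^2L^{-3/2},\qquad\kappa\le C\delta L^{-1/2}.$$

Thus $\epsilon/\delta^2$ and $\kappa/\delta$ are as small as we wish when $\delta_0$ is small. The rest of the proof is deterministic and applies to all cues at once. Let the cue favor pattern 1 with margin $\delta$.

*The lead grows.* Put $\tilde w_\mu=w_\mu+\lambda b_\mu\mathcal E_\mu$. By (15)–(17),

$$\dot{\tilde w}_\mu=b_\mu(\lambda F_\mu-1)\tilde w_\mu+\zeta_\mu,\qquad|\zeta|\le C\kappa\rho\Upsilon,$$

where the $F_\mu$ are still evaluated at $m$. The normalized amplitudes $q_\mu=|\tilde w_\mu|/|\tilde w|$ satisfy $|q_\mu-r_\mu/\rho|\le C\kappa$ and

$$\dot q_\mu=\lambda q_\mu(F_\mu-\bar F)+O(\kappa\Upsilon),\qquad\bar F=\sum_\mu q_\mu^2F_\mu.$$

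Let $G=q_1-q_\nu$, where $q_\nu$ is the largest of the other normalized amplitudes. Initially $G\ge G_0:=\delta/(2\rho(0))$.

Consider the times at which $G_0/2\le G\le1/2$. Then $G\ge\delta/(4R)$, which is much larger than $\kappa$. By (14), every $\mu\ne1$ satisfies

$$r_1-r_\mu\ge G\rho/2\ge c\delta.$$

In particular $r_\infty=r_1$ and $h\le Cr_1^2$. Lemma 1 gives $F_1-F_\mu\ge cr_1G\rho$ for all $\mu\neq1$. Therefore

$$q_1(F_1-\bar F)-q_\nu(F_\nu-\bar F)=G(F_1-\bar F)+q_\nu(F_1-F_\nu)\ge cr_1G\rho\,q_1(1-q_1^2).$$

We have $\rho q_1\ge r_1/2$. Also $G\le1/2$ forces $q_1\le3/4$ or $q_\nu\ge1/4$, so $1-q_1^2\ge1/16$. Hence

$$\dot G\ge cGr_1^2-C_1\kappa\Upsilon.\tag{18}$$

Combining this with (15), we obtain

$$\frac d{dt}\big(G-C_1\kappa\Lambda\big)\ge(cG-C\kappa)\,r_1^2\ge c\delta^3.$$

Moreover $C_1\kappa\Lambda(0)\le C\kappa/\rho(0)<G_0/2$. So $G$ cannot fall to $G_0/2$, and $G\ge1/2$ holds at some finite time.

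*The lead is kept.* From that time on we use the uncorrected amplitudes $q_\mu=r_\mu/\rho$, whose gap $G$ then exceeds $1/3$. The computation leading to (18), applied directly to (16), gives

$$\dot G\ge cGr_1^2-C\epsilon\qquad(0<G\le1/2).$$

At $G=1/4$ we have $r_1\ge\rho/4\ge c\delta$, so the right side is positive. Thus $G\ge1/4$ forever. Since eventually $\rho\ge\rho_-$, the cue is recalled as pattern 1.

*The final state.* At late times Lemma 1 gives $F_1-F_\mu\ge c$ for all $\mu\ne1$. The ratio $p=(\sum_{\mu\ne1}r_\mu^2)^{1/2}/r_1$ then obeys $\dot p\le-cp+C\epsilon$, so eventually $p\le C\epsilon$. After that,

$$\dot r_1=\lambda\mathbb E[Xg(r_1X)]-r_1+O(\epsilon).$$

The main term is strictly concave in $r_1$, has positive slope at zero, and is negative at $R$. It therefore has a unique positive zero $r_*$, at which its slope is negative. The trajectory ends within $C\epsilon\le\delta^2$ of the circle in the theorem.

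Suppose now that $\omega_1\ge1/B$. When $e=0$, this circle is a periodic orbit of period $2\pi/\omega_1$. Consider the return map on the section where $m_1$ is real and positive. Its derivative at the orbit is block diagonal. The radial direction contracts, as just shown. Coordinate $\mu\ne1$ contracts at the rate $1-\lambda F_\mu=\lambda(F_1-F_\mu)\ge c$. The derivative thus has norm at most $1-c$.

Since $D\Phi$ is bounded and Lipschitz uniformly in $P$, the return map is a strict contraction on a ball of constant radius. By (9), restoring $e$ changes it by $O(\epsilon)$ in the $C^1$ norm. It therefore remains a contraction of this ball into itself. Its unique fixed point gives an exponentially stable periodic orbit, which attracts all the trajectories above. ∎

### 5.4 Misclassification

*Proof of Theorem 2.* We construct a trajectory that first favors one pattern with margin $\delta$, and later favors another with margin $\delta$. Both states are cues, and they have the same long-time behavior. At least one of them is therefore not recalled correctly.

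*Choice of scale.* Put $\ell(h)=h^3/\log^5(1/h)$ and $h_1=\delta^2\log^6(1/\delta)$. The hypothesis gives $n(h_1)\ge\ell(h_1)N$. Fix a sufficiently small constant $h_0$, and take $c_0<\ell(h_0/2)$.

Starting from $h_1$, double $h$ until the next doubling would violate $n(h)\ge\ell(h)N$. Since $P\le c_0N$, this produces $h\in[h_1,h_0]$ with

$$\ell N\le n(h)\le C\ell N,\qquad\ell=h^3/L^5,\qquad L=\log(1/h).$$

Only finitely many values of $h$ can occur, so we may treat $h$ as fixed. Lemma 2 applies, and we may take

$$\epsilon=Ch/L^2,\qquad\kappa=C\sqrt h/L,\qquad\text{so that}\qquad\kappa^3+\epsilon\kappa\le C\sqrt{\ell/L}.\tag{19}$$

Below, $o(1)$ denotes a quantity tending to zero in probability as $N\to\infty$.

*A background with coherent crosstalk.* In a most crowded window, choose two patterns, labeled 1 and 2, and a set $\mathcal B$ of $Q=\lfloor\ell N\rfloor-2$ others. With $\rho_0=R/2$, define

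$$w^0_\nu=\frac{\rho_0}{2\sqrt{NQ}}\sum_j\bar\xi_j^\nu\xi_j^{(2)}\quad(\nu\in\mathcal B),\qquad w_\nu^0=0\quad(\nu\notin\mathcal B),$$

where $\xi^{(2)}$ is pattern 2. Given that pattern, the nonzero coordinates are independent and sub-Gaussian. Hence $|w^0|=\rho_0+o(1)$ and $\max_\nu|w_\nu^0|=o(1)$.

Put $T=1/(2h)$, $\sigma_\mu=e^{-\mathrm i\omega_\mu t+b_\mu s}$ and $\sigma=\mathrm{diag}(\sigma_\mu)$. Let $s_0$ be a constant. We claim that with high probability, uniformly for $0\le t\le T$ and $|s|\le s_0$,

$$\max_{\nu\ne2}|e_\nu(\sigma w^0)|=o(1),\qquad\mathrm{Re}\big[e_2(\sigma w^0)/\sigma_2\big]\ge c\sqrt\ell.\tag{20}$$

By (11), $\Phi^N$ is Lipschitz with a bounded constant, so it suffices to treat a fixed $(t,s)$. Every coordinate of $\Phi(\sigma w^0)$ is $o(1)$, so we may replace $e$ by $\Phi^N$.

For $\nu\ne2$, deleting coordinate $\nu$ of $\sigma w^0$ changes $\Phi^N$ by $o(1)$, uniformly in $\nu$. The resulting state is independent of pattern $\nu$. As $g$ is bounded, $\Phi_\nu^N$ at that state is conditionally centered and sub-Gaussian on the scale $N^{-1/2}$. A union bound gives the first part of (20).

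For the second part, fix two sites $i,i'$. Let $w'$ be $w^0$ with the terms $j=i,i'$ omitted. By the law of large numbers,

$$x_i\cdot\sigma w^0=\mathrm{Re}\big(\theta\xi_i^{(2)}\big)+x_i\cdot\sigma w'+o(1),\qquad\theta=\rho_0\sqrt\ell\;\frac1Q\sum_{\nu\in\mathcal B}\sigma_\nu,$$

and the same holds at $i'$. Given $w'$, the variables $x_i\cdot\sigma w'$ and $x_{i'}\cdot\sigma w'$ are independent of each other and of $\xi_i^{(2)},\xi_{i'}^{(2)}$. By the central limit theorem, each converges in law to $e^s\rho_0Z$.

The summands of $\Phi_2^N$ are exchangeable and dominated by $\|g\|_\infty|\xi_i^{(2)}|$. Its variance therefore tends to zero. As in (5),

$$\Phi_2^N(\sigma w^0)=\theta\int_0^1\mathbb E\big[X^2g'(\tau|\theta|X+e^s\rho_0Z)\big]d\tau+o(1).$$

The integral is at least $c$. For $\nu\in\mathcal B$, the ratio $\sigma_\nu/\sigma_2=e^{-\mathrm i(\omega_\nu-\omega_2)(t+s)}$ has real part at least $\cos1$. This proves (20).

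*The background persists.* Start from $w^0$ with coordinate 1 set to a value $d\in(0,\kappa]$, chosen below. Put

$$s(t)=\int_0^t(\lambda F_0-1)\,dt',\qquad m_\mu=\sigma_\mu(t,s(t))\,y_\mu.$$

Then

$$\dot y_\mu=\lambda b_\mu\big[(F_\mu-F_0)\,y_\mu+e_\mu(m)/\sigma_\mu\big].\tag{21}$$

We show that $|y-w^0|\le A\kappa$ on $[0,T]$, for a suitable constant $A$. Suppose this holds up to some time. In the following estimates $C$ does not depend on $A$, provided $h_0$ is small enough in terms of $A$.

We have $R/4\le|y|\le R$ and $\rho=e^s|y|$. So (14) gives $|s|\le s_0$, with $s_0$ independent of $A$. Also $r_\infty\le CA\kappa+o(1)\le\sqrt h$. By (15), the integrals of $\Upsilon$ and $|\dot s|$ up to this time are at most $C$.

The last term of (21) is $e^{-b_\mu s}(U_{-t}e(m))_\mu$. Integrating by parts with (17) shows that its time integral has Euclidean norm at most $C\kappa$. By (6), the first term of (21) has norm at most

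$$C\Big(\sum_\mu|y_\mu|^6\Big)^{1/2}\le C\big(A\kappa+o(1)\big)^3.$$

Its time integral is at most $CA^3\kappa/L^2\le\kappa$. Thus $|y-w^0|\le C_2\kappa$, with $C_2$ independent of $A$. Taking $A=2C_2$ proves the bound on all of $[0,T]$, by continuity.

*The lead changes hands.* By (6), (9) and (19), equation (21) now reads

$$\dot y_\mu=\lambda b_\mu\,e_\mu(\sigma w^0)/\sigma_\mu+O\big(\sqrt{\ell/L}\big),$$

uniformly in $\mu$. We integrate and use (20). For $\mu=2$ we first divide by $b_2$ and take real parts. This gives

$$|y_2(T)|\ge c_1T\sqrt\ell,\qquad|y_\mu(T)-y_\mu(0)|\le CT\sqrt{\ell/L}\quad(\mu\ne2),$$

with $c_1$ independent of $d$. Choose $d=c_1T\sqrt\ell/2$, which is less than $\kappa$. The state at time zero favors pattern 1, and the state at time $T$ favors pattern 2. Both margins are at least

$$cT\sqrt\ell\ge c\sqrt h\,L^{-5/2}\ge c\,\delta\sqrt{\log(1/\delta)}\ge\delta .$$

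Both states lie in the ball of radius $R$, by (14). ∎

## 6 Summary and Discussion

### 6.1 Summary

For the network (1) with kernels (2), in setting (A) or (B) and at small extensive load, correct classification at a small margin $\delta$ is decided by the most crowded frequency window of width $\delta^2$. Up to logarithms, that window can hold $\delta^6N$ patterns. Spreading the frequencies raises the capacity from $\delta^6N$ to $\delta^4N$ with the same neurons and synapses, and this is the most that a bounded band allows.

### 6.2 Discussion

The result gives a precise form to the proposal of [1] that different frequencies form separate stores. In nonlinear recall, the separation needed is set by the time taken to reach a decision. Finer decisions take longer and resolve more frequencies. For this reason the advantage in (4) grows without bound as the margin shrinks. The gain found in [4], for recall starting at a stored pattern, is a constant factor.

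Equation (8) also qualifies the association made in [1] between class I neurons and interpolation. Without crosstalk,

$$\frac d{dt}\log(r_j/r_k)=\lambda(F_j-F_k).$$

At small amplitude, class I neurons therefore equalize the components of a mixture when the patterns have positive excess kurtosis, and select the strongest component when it is negative. For Gaussian patterns all the $F_\mu$ coincide, and the ratios are preserved at every amplitude. Whether the network categorizes thus depends on the patterns as well as on the neurons.

Several limits should be kept in mind. The capacity concerns all cues, and the cue used in Theorem 2 is built from the stored patterns. Typical cues may tolerate larger loads. We have treated free recall, with linear local loops, the kernels (2), and no sign constraints on the synapses. The two theorems leave a logarithmic gap. Finally, for pure phase patterns we have proved the competition inequality (7) only near threshold, and their behavior at high gain remains open. The crosstalk estimate of Lemma 2 needs neither (A) nor (B), so it is available for that problem.

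## References

[1] S. Scarpetta, Z. Li and J. Hertz, Hebbian imprinting and retrieval in oscillatory neural networks, arXiv:cond-mat/0111034 (2001).

[2] M. Yoshioka, S. Scarpetta and M. Marinaro, Spatiotemporal learning in analog neural networks using spike-timing-dependent synaptic plasticity, Phys. Rev. E 75, 051917 (2007).

[3] S. Scarpetta, A. de Candia and F. Giacco, Storage of phase-coded patterns via STDP in fully-connected and sparse network: a study of the network capacity, arXiv:1009.1286 (2010).

[4] M. Aguilera and D. De Martino, Storing infinite dynamical attractors in nonreciprocal associative neural networks, arXiv:2609.07341 (2026).

[5] C. M. Newman, Memory capacity in neural network models: rigorous lower bounds, Neural Networks 1, 223 (1988).

[6] J. Komlós and R. Paturi, Convergence results in an associative memory model, Neural Networks 1, 239 (1988).

[7] D. J. Amit, H. Gutfreund and H. Sompolinsky, Spin-glass models of neural networks, Phys. Rev. A 32, 1007 (1985).

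[8] A. Benveniste, M. Goursat and G. Ruget, Robust identification of a nonminimum phase system: blind adjustment of a linear equalizer in data communications, IEEE Trans. Automat. Control 25, 385 (1980).

[9] J. A. Palmer, K. Kreutz-Delgado and S. Makeig, Strong sub- and super-Gaussianity, in *Latent Variable Analysis and Signal Separation* (Springer, 2010).

[10] S. Dharmadhikari and K. Joag-Dev, *Unimodality, Convexity, and Applications* (Academic Press, 1988).

[11] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).

[12] P. X. Gallagher, The large sieve, Mathematika 14, 14 (1967).

[13] J. A. Sanders, F. Verhulst and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed. (Springer, 2007).
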